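\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\vp}{\varpi}
\newcommand{\vep}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\opb}{\widehat{\beta}}
\newcommand{\opa}{\widehat{\alpha}}

\title{A short proof of equilibrium pricing with cooperative and\\
non-cooperative populations of any relative size}
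\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Fujii's theorem on a securities market in which firms directed by a
central planner trade with a population of price takers: the finite-agent and the mean-field models
each have a unique equilibrium, and the former converges strongly to the latter when the populations
grow in a fixed ratio. As in the original model, the dynamics are linear, the price takers have convex
quadratic costs and clients who respond sufficiently to the price, and the cooperative firms have
jointly convex costs with Lipschitz derivatives, strongly convex in the trading rate.
The proof inverts the aggregate demand of the price takers and then solves one variational inequality.
It does not need the original hypothesis that the cooperative population is relatively small,
and it improves the bound on the mean-square errors from $C\vep_{N_1}$ to $C\vep_{N_1}^2$,
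where $\vep_{N_1}$ is the sampling error of $N_1$ agents.
\end{abstract}

\section{Introduction}
A price that is determined by market clearing depends on the plans of all the traders, and each of
these plans depends on the price. Mean-field models make this circle tractable.
Gomes \& Sa\'ude~\cite{GS} treat an electricity market, and Shrivats et al.~\cite{SFJ} a market of
energy certificates. Fujii \& Takahashi describe the price of securities under common noise by
forward-backward stochastic differential equations (FBSDEs)~\cite{FT1}, derive this model from a
finite market~\cite{FT2}, and add a major agent to it~\cite{FT3}.

Fujii~\cite{F} considers $N_1$ cooperative firms, directed by a central planner, who trade with
$N_2$ price takers. His main result has three parts, all under convexity assumptions and for a
sufficiently small ratio $\delta:=N_1/N_2$. The system of state and adjoint equations of the finite
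market has a unique solution, which gives the unique equilibrium \cite[Theorems~3.3 and~3.4]{F}.
The same is true of the mean-field model \cite[Theorems~4.2 and~4.3]{F}. Finally, the first
equilibrium converges to the second \cite[Theorem~5.1]{F}. For existence, he estimates by how much a
system of six coupled families of equations fails to be monotone in the sense of Peng \& Wu~\cite{PW},
and absorbs the defect, which is of order $\delta$, in a continuation argument. For convergence, he
compares the two optimal costs from above and from below, following Carmona \& Delarue~\cite{CD0}.
We know of no other proof.

In this paper we prove all three parts under the same assumptions on the coefficients
(slightly weakened, see Assumptions~\ref{A2} and~\ref{A1}) and for every fixed $\delta>0$.
There are three steps.
\begin{itemize}
\item The aggregate demand of the price takers is an affine function of the price process.
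Its linear part has an inverse which is bounded uniformly in the population sizes (Lemma~\ref{demand}).
\item The clearing price is therefore affine in the planner's control, and her cost is strongly convex.
The whole FBSDE system is the first-order condition of this problem, so it has exactly one solution
(Theorems~\ref{finite} and~\ref{meanfield}).
\item Copies of the mean-field optimum satisfy the first-order condition of the finite market up to
a sampling error. By strong convexity they are close to the finite-agent optimum
(Theorem~\ref{convergence}).
\end{itemize}
The two models are covered by a single argument. It uses no continuation method, no solvability theorem
for coupled FBSDEs and no result of~\cite{F}. Because we compare gradients instead of costs,
the bound on the mean-square errors is the square of the one in~\cite{F}.

The individual tools are known. The operator form of a linear-quadratic problem is
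classical~\cite[Chapter~6]{YZ}, and so is the solution of variational inequalities by
contraction~\cite{LS}. Bensoussan et al.~\cite{BGY1,BGY2} solve the forward-backward systems of mean-field
control by viewing them as optimality conditions of convex problems on a Hilbert space, and
Meynard~\cite{M} treats mean-field FBSDEs as monotone variational inequalities.
Gomes et al.~\cite{GGR} construct a clearing price by convex minimization in a market of price takers.
Substituting the followers' response into the leader's cost is the usual approach to Stackelberg games;
see Cont et al.~\cite{CMN} for an operator treatment of a trading game.
The computation in Lemma~\ref{demand} is an operator version of the monotonicity estimates for the price
takers in \cite{FT2,F}, which are interpreted in \cite{FT3,F} as saying that demand falls when the price
rises. Comparison with copies of the limit is the standard coupling for propagation of chaos~\cite{S};
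Jackson \& Tangpi~\cite{JT} and Jackson \& M\'esz\'aros~\cite{JM} apply it to the optimality systems of
monotone games. A uniformly distributed agent index is used in \cite{CD0,F}.
Our contribution is the observation that the uniform invertibility of the demand reduces all three parts
of Fujii's theorem to these tools.

Section~\ref{sec-notation} sets up a notation common to the two models. Sections~\ref{sec-finite}
and~\ref{sec-mf} treat the finite-agent and the mean-field markets, and Section~\ref{sec-conv}
the convergence. Section~\ref{sec-end} discusses the role of the assumptions.

\section{Notations}
\label{sec-notation}
Fix a horizon $T>0$ and constants $L,\gamma,\lambda>0$. The letter $C$ denotes constants that may depend
on the data of the model and on $\delta=N_1/N_2$, but not otherwise on $\n:=(N_1,N_2)$.
All filtrations are augmented in the usual way. We start from three filtered probability spaces.
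\begin{itemize}
\item On $\Omega^0$, the filtration $\mathbb{F}^0$ is generated by a Brownian motion $W^0$, the common noise.
\item On $\ol\Omega^1$, the filtration is generated by a Brownian motion $W$ and an independent square
integrable initial position $\xi\in\R^n$.
\item On $\ol\Omega^2$, it is generated in the same way by $B$ and $\eta$.
\end{itemize}
The Brownian motions have any finite dimensions. The three spaces carry progressively measurable
$\R^m$-valued processes $c^0$, $c$ and $\mathfrak{c}$ respectively, with second moments bounded on $[0,T]$.
The finite market lives on $\Omega:=\Omega^0\times(\ol\Omega^1)^{N_1}\times(\ol\Omega^2)^{N_2}$,
with the product measure, its expectation $\E$, and the product filtration $\mathbb{F}$.
The factors give i.i.d.\ copies $(\xi^i,W^i,c^i)$ and $(\eta^j,B^j,\mathfrak{c}^j)$.
We write $\E^0$ for the expectation given $\omega^0\in\Omega^0$. On $\mathcal{P}_2(\R^n)$,
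$W_2$ is the Wasserstein distance and $M_2(\mu)^2:=\int|x|^2\mu(dx)$.

Each of the two models has a \emph{common space} and, for each population $k=1,2$, a probability space
$S_k$ of \emph{labels}. Integration over $S_k$ is denoted by $\m_k$.
\begin{center}
\begin{tabular}{l|c|c|c}
 & common space & $S_k$ & $\m_k$\\ \hline
finite-agent model & $(\Omega,\mathbb{F})$ & $\{1,\dots,N_k\}$, uniform & empirical mean\\
mean-field model & $(\Omega^0,\mathbb{F}^0)$ & $\ol\Omega^k$ & $\E^0$
\end{tabular}
\end{center}
Let $\mathbb{G}^0$ be the filtration of the common space, and $\mathbb{G}^k=(\mathcal{G}^k_t)$ the product
filtration on its product with $S_k$; a finite label is known at time $0$. The expectation $\bE$ includes
the integration over labels. For $k=0,1,2$, let $\cH_k$ be the Hilbert space of square integrable
$\mathbb{G}^k$-progressively measurable $\R^n$-valued processes, with
\[
(u,v):=\bE\int_0^T\langle u_t,v_t\rangle dt,\qquad \|u\|^2:=(u,u).
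\]
Thus in the finite-agent model an element of $\cH_k$, $k=1,2$, is a family of $N_k$ processes adapted to
$\mathbb{F}$, and $\|u\|^2=N_k^{-1}\sum_i\E\int_0^T|u^i_t|^2dt$. In both models $\cH_0\subset\cH_k$,
and $\m_k$ is the orthogonal projection onto $\cH_0$. Averages and laws over labels are taken in their
progressively measurable versions (see \cite[Lemma~2.5 and Section~4.3.1]{CD2}).
We write $\bS^2$ for the continuous adapted processes with $\|u\|_{\bS^2}^2:=\bE\sup_t|u_t|^2<\infty$.
A bounded process is identified with the operator of multiplication by it.

For $v,h\in\cH_k$ and $\zeta\in\bL^2(\mathcal{G}^k_T;\R^n)$, put
\[
(\cI v)_t:=\int_0^tv_sds,\qquad \cB(\zeta,h)_t:=\bE\Bigl[\zeta+\int_t^Th_sds\,\Big|\,\mathcal{G}^k_t\Bigr].
\]
By martingale representation, $y=\cB(\zeta,h)$ means exactly that $y_T=\zeta$ and
$dy_t=-h_tdt+(\text{square integrable Brownian integrals})$. The integrands are determined by $y$ and
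will not be displayed. Doob's inequality and Fubini's theorem give
\begin{gather}
\|\cI v\|_{\bS^2}\le C\|v\|,\qquad \|\cB(\zeta,h)\|_{\bS^2}\le C(\|\zeta\|_{\bL^2}+\|h\|),\label{bounds}\\
(\cB(\zeta,h),v)=\bE\langle\zeta,(\cI v)_T\rangle+(h,\cI v).\label{duality}
\end{gather}
In particular $\cI^*=\cB(0,\cdot)$. Our only existence tool is the following classical lemma
(cf.~\cite{LS}).

\begin{lemma}\label{VI}
Let $\mathcal{A}$ be a nonempty closed convex subset of a Hilbert space $H$. Let $G:\mathcal{A}\to H$ be
Lipschitz, with $(G(u)-G(v),u-v)\ge\kappa\|u-v\|^2$ for some $\kappa>0$.
Then exactly one $u\in\mathcal{A}$ satisfies $(G(u),v-u)\ge0$ for all $v\in\mathcal{A}$.
If $\mathcal{A}=H$ and $G$ is linear, then $G$ is invertible and $\|G^{-1}\|\le1/\kappa$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection onto $\mathcal{A}$ and $\ell$ a Lipschitz constant of $G$. For $\tau>0$,
the inequality says that $u$ is a fixed point of $u\mapsto\Pi(u-\tau G(u))$. This map multiplies squared
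distances by at most $1-2\tau\kappa+\tau^2\ell^2$, so it is a contraction for small $\tau$.
In the linear case, apply this to $G(\cdot)-h$ to solve $Gu=h$, and note that $\kappa\|u\|^2\le(h,u)$.
\end{proof}

\section{Price formation in a finite-agent market}
\label{sec-finite}
The model in this section is that of \cite[Section~3]{F}. We suppress the labels $i,j$ whenever possible.
The proofs never use the finiteness of $S_1$ and $S_2$, so they will serve for the mean-field model as well.

\subsection{Problem for the non-cooperative agents}
\subsubsection{Problem description}
The agents of the second population take the price $\vp\in\cH_0$ of the $n$ securities as given.
If they trade at the rates $\alpha=(\alpha^j)\in\cH_2$, their positions are
\begin{equation}\label{x}
x=x^\circ+\cI(\alpha+\rho_2\vp),\qquad
x^\circ_t:=\eta+\int_0^t\bigl(l_2\,ds+\sigma_2^0\,dW^0_s+\sigma_2\,dB_s\bigr).
\end{equation}
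The terms with $\rho_2,l_2,\sigma_2^0,\sigma_2$ are the orders of their clients. The average cost is
\begin{align*}
J_2(\alpha):=\bE\Bigl[&\int_0^T\Bigl(\langle\alpha,\vp\rangle+\tfrac12\langle\alpha,\Lambda\alpha\rangle
-b\langle x,\vp\rangle+\langle\tfrac12c_fx+h_f,x\rangle\Bigr)dt\\
&+\langle\tfrac12c_gx_T+h_g,x_T\rangle\Bigr].
\end{align*}
Agent $j$ minimizes her own term of this average. That term involves only $\alpha^j$, so all the agents
act optimally if and only if $\alpha$ minimizes $J_2$.

\begin{assumption}\label{A2}
{\rm(i)} The symmetric matrix $\Lambda$ and the scalars $b,\rho_2$ are $\mathbb{F}^0$-progressively
measurable, with $L^{-1}\le\Lambda\le L$, $0\le b\le L$ and $b^2/(2\gamma)\le\rho_2\le L$.\\
{\rm(ii)} The coefficients $l_2,\sigma_2^0,\sigma_2,h_f,c_f$ are measurable functions of
$(t,c^0_t,\mathfrak{c}_t)$, and $h_g,c_g$ are measurable functions of $(c^0_T,\mathfrak{c}_T)$.
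The matrices $c_f,c_g$ are symmetric, with $\gamma\le c_f\le L$ and $0\le c_g\le L$.
The other coefficients are bounded by $L(1+|c^0|+|\mathfrak{c}|)$.
\end{assumption}
This is implied by \cite[Assumption~3.2]{F}. The position costs there are assumed to have the gradients
$c_fx+h_f$ and $c_gx+h_g$, so they differ from ours by integrable terms that no agent can influence.

\subsubsection{Solving the individual problem}
For $x$ as in \eqref{x}, let
\begin{equation}\label{y}
y=\cB(c_gx_T+h_g,\ c_fx+h_f-b\vp).
\end{equation}
Define a bounded operator on $\cH_2$ by $Qv:=\cB(c_g(\cI v)_T,c_f\cI v)$. By \eqref{duality},
$Q$ is symmetric and $(Qv,v)\ge\gamma\|\cI v\|^2$. By Lemma~\ref{VI}, $R:=(\Lambda+Q)^{-1}$ exists
and $\|R\|\le L$. Put
\begin{equation}\label{K}
a:=-R\,\cB(c_gx^\circ_T+h_g,\ c_fx^\circ+h_f),\qquad K:=R\,(1+Q\rho_2-\cI^*b).
\end{equation}
Then $\|K\|\le C$ and $K^*=(1+\rho_2Q-b\cI)R$.

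\begin{theorem}\label{individual}
Under Assumption~\ref{A2}, for each $\vp\in\cH_0$ the unique minimizer of $J_2$ is $\opa=a-K\vp$.
It is also the only $\alpha\in\cH_2$ for which \eqref{x} and \eqref{y} give $\alpha=-\Lambda^{-1}(y+\vp)$.
\end{theorem}
\begin{proof}
Expanding the squares and using \eqref{duality}, we get
\[
J_2(\alpha+v)-J_2(\alpha)=(\Lambda\alpha+\vp+y,v)+\tfrac12((\Lambda+Q)v,v).
\]
So $\alpha$ is a minimizer if and only if $\Lambda\alpha+\vp+y=0$. Inserting \eqref{x} into \eqref{y}
shows that $\Lambda\alpha+\vp+y=(\Lambda+Q)(\alpha-a+K\vp)$.
\end{proof}

\subsubsection{Market clearing for given order flows}
Suppose that the first population trades at the rates $\beta=(\beta^i)\in\cH_1$.
The market clears if $\sum_j\opa^j+\sum_i\beta^i=0$, that is, if
\begin{equation}\label{clearing}
\m_2(a-K\vp)+\delta\,\m_1\beta=0.
\end{equation}
We therefore have to invert the operator $\ol K:=\m_2K$ on $\cH_0$. Its adjoint on $\cH_0$ is
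$\ol K^*=\m_2K^*$. The next lemma is the main estimate of the paper.

\begin{lemma}\label{demand}
Under Assumption~\ref{A2}, the operators $\ol K$ and $\ol K^*$ are invertible on $\cH_0$, and their
inverses are bounded by a constant depending only on $T,L,\gamma$.
\end{lemma}
\begin{proof}
Let $\vp\in\cH_0$, $\alpha:=-K\vp$ and $v:=\alpha+\rho_2\vp$. The definition of $K$ reads
\begin{equation}\label{foc}
\vp+\Lambda\alpha=\cI^*b\vp-Qv.
\end{equation}
Take the inner product with $v$. Since $b^2\le2\gamma\rho_2$,
\[
(\vp+\Lambda\alpha,\alpha+\rho_2\vp)\le(b\vp,\cI v)-\gamma\|\cI v\|^2
\le\frac{\|b\vp\|^2}{4\gamma}\le\frac12\|\sqrt{\rho_2}\,\vp\|^2 .
\]
With the symmetric matrix $M:=1+\rho_2\Lambda$, the left side equals
$(\alpha,M\vp)+(\Lambda\alpha,\alpha)+\|\sqrt{\rho_2}\,\vp\|^2$.
As $M\vp\in\cH_0$, we have $(\alpha,M\vp)=-(M\ol K\vp,\vp)$. Hence
\[
(M\ol K\vp,\vp)\ge L^{-1}\|\alpha\|^2+\tfrac12\|\sqrt{\rho_2}\,\vp\|^2 .
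\]
Both $b$ and $\rho_2$ are at most $C\sqrt{\rho_2}$, so \eqref{foc} also gives
$\|\vp\|\le C(\|\alpha\|+\|\sqrt{\rho_2}\,\vp\|)$. Thus $(M\ol K\vp,\vp)\ge C^{-1}\|\vp\|^2$,
and Lemma~\ref{VI} applies to $M\ol K$. Since $1\le M\le1+L^2$, the operator $\ol K$ has the inverse
$(M\ol K)^{-1}M$, of norm at most $C$. Taking adjoints gives the claim for $\ol K^*$.
\end{proof}

\begin{theorem}\label{price}
Under Assumption~\ref{A2}, for each $\beta\in\cH_1$ the unique clearing price is
\begin{equation}\label{pricemap}
\vp[\beta]:=\ol K^{-1}(\m_2a+\delta\,\m_1\beta).
\end{equation}
The FBSDE formed by \eqref{x}, \eqref{y} and
\begin{equation}\label{closure}
\alpha=-\Lambda^{-1}(y+\vp),\qquad \vp=-\m_2y+\delta\Lambda\,\m_1\beta
\end{equation}
has a unique solution $x,y\in\bS^2$, and its price is $\vp[\beta]$.
\end{theorem}
\begin{proof}
By Theorem~\ref{individual}, the first equation in \eqref{closure} says that $\alpha=a-K\vp$.
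Given the first, the second says that $\m_2\alpha+\delta\m_1\beta=0$. This is \eqref{clearing},
whose only solution is \eqref{pricemap} by Lemma~\ref{demand}.
\end{proof}

\subsection{Problem for the cooperative agents}
\subsubsection{Problem description}
Let $A_1\subset\R^n$ be nonempty, closed and convex, and let $\bA$ be the set of $A_1$-valued elements
of $\cH_1$. For $(\beta,\vp)\in\bA\times\cH_0$, the positions of the cooperative agents are
\begin{equation}\label{X}
X=X^\circ+\cI(\beta+\rho_1\vp),\qquad
X^\circ_t:=\xi+\int_0^t\bigl(l_1\,ds+\sigma_1^0\,dW^0_s+\sigma_1\,dW_s\bigr).
\end{equation}
Let $\mu_t$ be the law of $X_t$ over the labels, which here is the empirical distribution of $(X^i_t)$.
The average cost is
\[
F(\beta,\vp):=\bE\Bigl[\int_0^Tf_1(t,X_t,\mu_t,\vp_t,\beta_t,c^0_t,c_t)dt+g_1(X_T,\mu_T,c^0_T,c_T)\Bigr].
\]
The planner anticipates the clearing price and solves
\begin{equation}\label{planner}
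\inf_{\beta\in\bA}J(\beta),\qquad J(\beta):=F(\beta,\vp[\beta]).
\end{equation}
Here $J=N_1^{-1}\sum_iJ^i_1$, where $J_1^i$ is the cost of agent $i$. An \emph{equilibrium} consists of a
minimizer $\opb$, the price $\vp[\opb]$ and the response $a-K\vp[\opb]$ of the price takers.

For $z=(x,\mu,\vp,\beta)\in\R^n\times\mathcal{P}_2(\R^n)\times\R^n\times A_1$, write
$|z|:=|x|+M_2(\mu)+|\vp|+|\beta|$ and $d(z,z'):=|x-x'|+W_2(\mu,\mu')+|\vp-\vp'|+|\beta-\beta'|$.
We omit the arguments $(t,c^0,c)$, and $\partial_\mu$ denotes the $L$-derivative \cite[Chapter~5]{CD1}.

\begin{assumption}\label{A1}
{\rm(i)} The scalar $\rho_1$ is $\mathbb{F}^0$-progressively measurable with $|\rho_1|\le L$.
The coefficients $l_1,\sigma_1^0,\sigma_1$ are measurable functions of $(t,c^0_t,c_t)$, bounded by
$L(1+|c^0|+|c|)$.\\
{\rm(ii)} The function $f_1$ is measurable, continuously differentiable in $z$, and bounded in absolute
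value by $L(1+|z|^2+|c^0|^2+|c|^2)$. Each of $\partial_xf_1(z)$, $\partial_\vp f_1(z)$,
$\partial_\beta f_1(z)$ and $\partial_\mu f_1(z)(v)$ is measurable, $L$-Lipschitz in $(z,v)$, and bounded by
$L(1+|z|+|v|+|c^0|+|c|)$.\\
{\rm(iii)} For all $z,z'$ and all random variables $Y,Y'$ with laws $\mu,\mu'$,
\begin{align*}
f_1(z')-f_1(z)\ge{}&\langle\partial_{(x,\vp,\beta)}f_1(z),(x'-x,\vp'-\vp,\beta'-\beta)\rangle\\
&+\E\langle\partial_\mu f_1(z)(Y),Y'-Y\rangle+\tfrac\lambda2|\beta'-\beta|^2 .
\end{align*}
{\rm(iv)} The function $g_1$ satisfies {\rm(ii)} and {\rm(iii)} with all the terms in $\vp$ and $\beta$ deleted.
\end{assumption}
This is implied by \cite[Assumption~3.3]{F}, which requires in addition, among other things, strong
convexity in $x$ and $\vp$ and a larger lower bound on $\rho_2$. Using (iii) in both directions with
an optimal coupling $(Y,Y')$, and then (ii), we obtain
\begin{equation}\label{loclip}
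|f_1(z)-f_1(z')|\le C(1+|z|+|z'|+|c^0|+|c|)\,d(z,z'),
\end{equation}
and likewise for $g_1$.

\subsubsection{Adjoint equations}
Given $(\beta,\vp)\in\bA\times\cH_0$, evaluate the derivatives of $f_1$ at
$z_t:=(X_t,\mu_t,\vp_t,\beta_t)$ and those of $g_1$ at $(X_T,\mu_T)$. Put
\begin{equation}\label{P}
\begin{gathered}
P=\cB\bigl(\partial_xg_1+\m_1[\partial_\mu g_1](X_T),\ \partial_xf_1+\m_1[\partial_\mu f_1](X)\bigr),\\
U(\beta,\vp)=P+\partial_\beta f_1,\qquad V(\beta,\vp)=\rho_1P+\partial_\vp f_1 .
\end{gathered}
\end{equation}
In $\m_1[\partial_\mu f_1](X_t)$, the function $v\mapsto\partial_\mu f_1(z_t)(v)$ is first averaged over
the labels and then evaluated at $v=X_t$. For agent $i$ it equals
$N_1^{-1}\sum_k\partial_\mu f_1(t,z^k_t,c^0_t,c^k_t)(X^i_t)$.
The processes $U$ and $V$ are the marginal costs of the trading rate and of the price. Finally let
\begin{equation}\label{G}
\chi[\beta]:=\delta\,(\ol K^*)^{-1}\m_1V(\beta,\vp[\beta]),\qquad
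G(\beta):=U(\beta,\vp[\beta])+\chi[\beta].
\end{equation}
The process $\chi[\beta]\in\cH_0$ is the marginal cost of the planner's price impact.

\begin{lemma}\label{convex}
Under Assumptions~\ref{A2} and~\ref{A1}, the maps $U,V:\bA\times\cH_0\to\cH_1$ and $G:\bA\to\cH_1$
are $C$-Lipschitz. For all $\beta,\beta'\in\bA$,
\begin{gather}
J(\beta')-J(\beta)\ge(G(\beta),\beta'-\beta)+\tfrac\lambda2\|\beta'-\beta\|^2,\label{Jconvex}\\
(G(\beta')-G(\beta),\beta'-\beta)\ge\lambda\|\beta'-\beta\|^2.\label{monotone}
\end{gather}
\end{lemma}
\begin{proof}
The growth bounds make $F$ finite and $U,V$ square integrable. Let $\Delta$ denote the increment from
$(\beta,\vp)$ to $(\beta',\vp')$. Then $\Delta X=\cI(\Delta\beta+\rho_1\Delta\vp)$ and
$W_2(\mu_t,\mu_t')^2\le\m_1|\Delta X_t|^2$. So $U$ and $V$ are $C$-Lipschitz, by \eqref{bounds} and the
Lipschitz continuity of the derivatives. By Lemma~\ref{demand}, so is $G$.

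Fix a time and a point of the common space. Apply the convexity inequalities with $Y=X_t$ and $Y'=X_t'$,
regarded as random variables on $S_1$. Now integrate, exchange the two label integrals in the
$\partial_\mu$-terms, and use \eqref{duality}. This gives
\begin{align*}
\Delta F&\ge(P,\Delta\beta+\rho_1\Delta\vp)+(\partial_\beta f_1,\Delta\beta)+(\partial_\vp f_1,\Delta\vp)
+\tfrac\lambda2\|\Delta\beta\|^2\\
&=(U,\Delta\beta)+(V,\Delta\vp)+\tfrac\lambda2\|\Delta\beta\|^2 .
\end{align*}
For $\vp=\vp[\beta]$ and $\vp'=\vp[\beta']$ we have
$(V,\Delta\vp)=(\m_1V,\delta\ol K^{-1}\m_1\Delta\beta)=(\chi[\beta],\Delta\beta)$, which proves
\eqref{Jconvex}. Adding to it the inequality with $\beta$ and $\beta'$ exchanged gives \eqref{monotone}.
\end{proof}

Lemmas~\ref{VI} and~\ref{convex} already give a unique equilibrium. Fujii's theorem also asserts that
a certain FBSDE system is uniquely solvable, and we now write down that system. It contains two more
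processes $p,r$, adjoint to $x,y$:
\begin{equation}\label{pr}
\begin{gathered}
r=\cI\Lambda^{-1}(p+\chi),\qquad p=-\cB(c_gr_T,c_fr),\\
\chi=\delta\Lambda\,\m_1V+(\rho_2\Lambda-1)\,\m_2p+b\Lambda\,\m_2r .
\end{gathered}
\end{equation}
The control $\beta_t$ is required to minimize a Hamiltonian. Divided by $N_1$ and without the terms that
do not depend on the control, this is the function of $\beta\in\bL^2(S_1;A_1)$ given by
\begin{equation}\label{H}
\begin{split}
H_t(\beta):={}&\m_1\bigl[\langle P_t,\beta+\rho_1\vp\rangle+f_1(X_t,\mu_t,\vp,\beta)\bigr]\\
&+\delta^{-1}\bigl\langle(\rho_2-\Lambda^{-1})\m_2p_t+b\,\m_2r_t,\ \vp\bigr\rangle,
\qquad \vp=-\m_2y_t+\delta\Lambda\m_1\beta .
\end{split}
\end{equation}
It is $\lambda$-strongly convex, and by the chain rule its gradient at $\beta_t$ is $U_t+\chi_t$.
The projection onto a set of $A_1$-valued square integrable functions acts pointwise, by the projection
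$\Pi_{A_1}$ of $\R^n$. So the minimization condition is
\begin{equation}\label{min}
\beta=\Pi_{A_1}(\beta-U-\chi)\quad\text{a.e.}
\end{equation}
We call \eqref{x}, \eqref{y}, \eqref{closure}, \eqref{X}, \eqref{P}, \eqref{pr} and \eqref{min} the
\emph{full system}. After substituting for $\alpha,\vp,U,V$ and $\chi$, it is the system for
$(X,x,y,P,p,r)$ in \cite[Section~3.2.2]{F}. If these six processes are in $\bS^2$, then $\beta$ is
automatically square integrable, because strong convexity gives
$\lambda\|\beta_t-e\|_{\bL^2(S_1)}\le\|\nabla H_t(e)\|_{\bL^2(S_1)}$ for a fixed $e\in A_1$.

\begin{theorem}\label{adjoint}
Let Assumptions~\ref{A2} and~\ref{A1} hold and let $\beta\in\bA$. The full system without \eqref{min} has
a unique solution with $X,x,y,P,p,r\in\bS^2$. It satisfies $\vp=\vp[\beta]$ and $U+\chi=G(\beta)$.
\end{theorem}
\begin{proof}
Theorem~\ref{price} determines $x$, $y$ and $\vp=\vp[\beta]$. Then \eqref{X} and \eqref{P} are explicit
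formulas for $X,P,U,V$. For a given $\chi\in\cH_0$, the first line of \eqref{pr} says that $r=\cI v$ and
$p=-Qv$, where $\Lambda v=p+\chi$. Its only solution is given by $v=R\chi$, and then
\[
K^*\chi=(1+\rho_2Q-b\cI)v=\Lambda^{-1}(p+\chi)-\rho_2p-br .
\]
The second line of \eqref{pr}, multiplied by $\Lambda^{-1}$, therefore reads $\m_2K^*\chi=\delta\m_1V$.
By Lemma~\ref{demand}, this holds if and only if $\chi=\chi[\beta]$.
\end{proof}

\subsubsection{Existence of the optimal solution}
\begin{theorem}\label{finite}
Let Assumptions~\ref{A2} and~\ref{A1} hold. For all $N_1,N_2\ge1$, the full system has a unique solution
with $X,x,y,P,p,r\in\bS^2$. Its control $\opb$ is the unique solution of \eqref{planner}, and its price
is $\vp[\opb]$. In particular, the market has a unique equilibrium.
\end{theorem}
\begin{proof}
By Theorem~\ref{adjoint}, the solutions correspond one-to-one to the controls $\opb\in\bA$ such that
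\begin{equation}\label{pointwise}
\opb=\Pi_{A_1}\bigl(\opb-G(\opb)\bigr)\quad\text{a.e.}
\end{equation}
Since the projection onto $\bA$ acts pointwise, this says that $(G(\opb),\beta-\opb)\ge0$ for all
$\beta\in\bA$. By Lemmas~\ref{VI} and~\ref{convex} there is exactly one such $\opb$.
By \eqref{Jconvex}, it satisfies $J(\beta)\ge J(\opb)+\frac\lambda2\|\beta-\opb\|^2$ for all $\beta\in\bA$.
\end{proof}

\section{Mean-field equilibrium}
\label{sec-mf}
\subsection{Mean-field problem}
Fix $\delta>0$ and read the formulas of Section~\ref{sec-finite} with the second row of the table in
Section~\ref{sec-notation}. Each population now has one representative agent, who observes the common
noise and her own noise. Both averages are $\E^0$, and $\mu_t$ is the conditional law of $X_t$ given
$\omega^0$. The state equations are \eqref{x}, \eqref{y}, \eqref{closure} and \eqref{X}, so the price is
the $\mathbb{F}^0$-adapted process
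\[
\vp_t=-\E^0[y_t]+\delta\Lambda_t\E^0[\beta_t].
\]
Problem \eqref{planner} is then the conditional extended mean-field control problem of
\cite[Section~4.2]{F}, and the full system is the McKean--Vlasov FBSDE given there.
In that system $\beta_t$ minimizes, for a.e.\ $t$, a lifted Hamiltonian over $\bL^2(\mathcal{G}^1_t;A_1)$.
Up to terms without the control, the lifted Hamiltonian is the expectation of \eqref{H}.
It is $\lambda$-strongly convex with gradient $U_t+\chi_t$, so this condition is again \eqref{min}.

\subsection{Existence of mean-field equilibrium}
\begin{theorem}\label{meanfield}
Let Assumptions~\ref{A2} and~\ref{A1} hold. For every $\delta>0$, the full system of the mean-field model
has a unique solution in $\bS^2$, with $X,P$ adapted to $\mathbb{G}^1$ and $x,y,p,r$ adapted to
$\mathbb{G}^2$. Its control $\opb$ is the unique solution of the mean-field problem \eqref{planner}
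and satisfies \eqref{pointwise}. Its price is $\pi:=\vp[\opb]$.
\end{theorem}
\begin{proof}
The proofs in Section~\ref{sec-finite} use only the assumptions and the structure described in
Section~\ref{sec-notation}, which both models have. The assertion is Theorem~\ref{finite} for the
second row of the table.
\end{proof}

\section{Convergence to the mean-field limit}
\label{sec-conv}
In this section Assumptions~\ref{A2} and~\ref{A1} hold and $\delta=N_1/N_2$ is fixed.
Objects of the finite market carry the superscript $\n$, and objects without it belong to the mean-field
model. In particular $\opb,\pi,X,\mu,x,y$ and $\chi=\chi[\opb]$ refer to the solution of
Theorem~\ref{meanfield}. From now on $\m_1,\m_2$ denote the empirical means only.

We identify a mean-field process $Z\in\cH_k$ with the family $(Z^i)_{i\le N_k}\in\cH^\n_k$, where $Z^i$
is $Z$ evaluated at $\omega^0$ and the $i$th factor of $(\ol\Omega^k)^{N_k}$. These copies are i.i.d.\
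given $\omega^0$. The identification preserves norms, and $\bA\subset\bA^\n$, $\cH_0\subset\cH_0^\n$.
Let $\mu^{N_1}_t$ be the empirical distribution of the copies $(X^i_t)_{i\le N_1}$. As in~\cite{F}, set
\[
\vep_{N_1}:=\max\Bigl(N_1^{-1/2},\ \sup_{t\in[0,T]}\E\bigl[W_2(\mu^{N_1}_t,\mu_t)^2\bigr]^{1/2}\Bigr).
\]

\begin{lemma}\label{copies}
{\rm(i)} The operators $\cI,\cB,K,K^*$ of the finite market extend those of the mean-field model, and
$a^\n=a$. We write them without superscripts.\\
{\rm(ii)} For $Z\in\cH_k$, $k=1,2$, we have
$\|(\m_k-\E^0)Z\|\le N_k^{-1/2}\|Z\|\le C\vep_{N_1}\|Z\|$.\\
{\rm(iii)} $\vep_{N_1}\to0$ as $N_1\to\infty$.
\end{lemma}
\begin{proof}
(i) Copying commutes with $\cI$ and with multiplication by the coefficients. It commutes with $\cB$
because the noises of the other agents are independent of the common noise and the noise of the given
agent. So it commutes with $\Lambda+Q$, and hence with $R$. Now use \eqref{K} and the formula for $K^*$.

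(ii) Given $\omega^0$, the variables $Z^i_t-\E^0Z_t$ are independent and centered, so their variances add.
Also $N_2^{-1}=\delta N_1^{-1}$.

(iii) The empirical measure of $N$ independent samples from a law in $\mathcal{P}_2(\R^n)$ converges to
that law in mean square for $W_2$ \cite[Section~5.1.2]{CD1}. Thus $\E^0[W_2(\mu^N_t,\mu_t)^2]\to0$ a.s.
This quantity is at most $4\E^0|X_t|^2$, so $e_N(t):=\|W_2(\mu^N_t,\mu_t)\|_{\bL^2}\to0$ for each $t$.
Moreover $|e_N(t)-e_N(s)|\le2\|X_t-X_s\|_{\bL^2}$. The $e_N$ are therefore equicontinuous, and they
converge uniformly.
\end{proof}

\begin{lemma}\label{marginal}
$\|U^\n(\opb,\pi)-U(\opb,\pi)\|+\|V^\n(\opb,\pi)-V(\opb,\pi)\|\le C\vep_{N_1}$.
\end{lemma}
\begin{proof}
At $(\opb,\pi)$, the positions \eqref{X} in the finite market are the copies $X^i$, with empirical
distribution $\mu^{N_1}_t$. Replacing $\mu^{N_1}_t$ by $\mu_t$ changes each derivative in \eqref{P} by at
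most $L\,W_2(\mu^{N_1}_t,\mu_t)$. After this replacement, the two models differ only in the averages of the
$\partial_\mu$-terms. Fix $i$ and $t$, and put
\[
D^k(v):=\partial_\mu f_1(t,X^k_t,\mu_t,\pi_t,\opb^k_t,c^0_t,c^k_t)(v),\qquad
\theta^k:=\bigl(D^k(v)-\E^0[D^k(v)]\bigr)\big|_{v=X^i_t}.
\]
The difference of the two averages is $N_1^{-1}\sum_k\theta^k$. Given $\omega^0$ and the noise of agent
$i$, the variable $\theta^i$ is constant, while the other $\theta^k$ are independent and centered.
So the $\theta^k$ are orthogonal in $\bL^2$, and the growth bound gives
\[
\E\Bigl|\frac1{N_1}\sum_k\theta^k\Bigr|^2
\le\frac C{N_1}\,\E\bigl[1+|X^1_t|^2+|\pi_t|^2+|\opb^1_t|^2+|c^0_t|^2+|c^1_t|^2\bigr].
\]
The time integral of the right side is at most $C/N_1$. The same argument applies to $\partial_\mu g_1$.
The claim follows from \eqref{bounds} and Lemma~\ref{copies}~(i).
\end{proof}

\begin{proposition}\label{consistency}
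$\|\vp^\n[\opb]-\pi\|+\|G^\n(\opb)-G(\opb)\|\le C\vep_{N_1}$.
\end{proposition}
\begin{proof}
Subtracting the clearing conditions \eqref{clearing} of the two models gives
\[
\ol K^\n\bigl(\vp^\n[\opb]-\pi\bigr)=(\m_2-\E^0)(a-K\pi)+\delta(\m_1-\E^0)\opb .
\]
The bound on the price follows from Lemmas~\ref{demand} and~\ref{copies}~(ii).
Now evaluate $U^\n,V^\n$ at $(\opb,\vp^\n[\opb])$ and $U,V$ at $(\opb,\pi)$. By the bound just proved and
Lemmas~\ref{convex} and~\ref{marginal}, $\|U^\n-U\|+\|V^\n-V\|\le C\vep_{N_1}$.
Subtracting the two equations for $\chi$ in \eqref{G} gives
\[
(\ol K^\n)^*\bigl(\chi^\n[\opb]-\chi\bigr)=\delta\,\m_1(V^\n-V)+\delta(\m_1-\E^0)V-(\m_2-\E^0)K^*\chi .
\]
By Lemmas~\ref{demand} and~\ref{copies}~(ii) again, $\|\chi^\n[\opb]-\chi\|\le C\vep_{N_1}$.
Finally, $G^\n(\opb)-G(\opb)=(U^\n-U)+(\chi^\n[\opb]-\chi)$.
\end{proof}

Let $\opb^\n$, $\vp^\n:=\vp^\n[\opb^\n]$, $X^\n$, $x^\n$ and $y^\n$ be given by Theorem~\ref{finite}.
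Recall that $J^i_1(\opb^\n)$ is the equilibrium cost of agent $i$ in the finite market, and $J(\opb)$ is
the optimal mean-field cost.

\begin{theorem}\label{convergence}
Let Assumptions~\ref{A2} and~\ref{A1} hold, and fix any ratio $\delta=N_1/N_2$. Then $\vep_{N_1}\to0$ as
$N_1\to\infty$, and there is a constant $C$, independent of the population sizes, such that for all
$i\le N_1$ and $j\le N_2$,
\begin{align*}
{\rm(i)}\quad&|J^i_1(\opb^\n)-J(\opb)|\le C\vep_{N_1},\\
{\rm(ii)}\quad&\E\int_0^T\bigl(|\opb^{\n,i}_t-\opb^i_t|^2+|\vp^\n_t-\pi_t|^2\bigr)dt\le C\vep_{N_1}^2,\\
{\rm(iii)}\quad&\E\sup_{t\in[0,T]}\bigl(|X^{\n,i}_t-X^i_t|^2+|x^{\n,j}_t-x^j_t|^2+|y^{\n,j}_t-y^j_t|^2\bigr)
\le C\vep_{N_1}^2 .
\end{align*}
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{copies}~(iii). Write $\Delta\beta:=\opb^\n-\opb$, $\Delta\vp:=\vp^\n-\pi$,
and so on. By \eqref{pointwise}, almost everywhere we have $\langle G(\opb)_t,e-\opb_t\rangle\ge0$ for all
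$e\in A_1$. This holds for every copy, so we may take $e=\opb^\n_t$, although $\opb^\n$ is adapted to a
larger filtration. Thus $(G(\opb),\Delta\beta)\ge0$. Likewise $(G^\n(\opb^\n),\Delta\beta)\le0$.
By \eqref{monotone} and Proposition~\ref{consistency},
\[
\lambda\|\Delta\beta\|^2\le\bigl(G^\n(\opb^\n)-G^\n(\opb),\Delta\beta\bigr)
\le\bigl(G(\opb)-G^\n(\opb),\Delta\beta\bigr)\le C\vep_{N_1}\|\Delta\beta\| .
\]
Hence $\|\Delta\beta\|\le C\vep_{N_1}$. By \eqref{pricemap} and Lemma~\ref{demand},
$\|\Delta\vp\|\le C\|\Delta\beta\|+\|\vp^\n[\opb]-\pi\|\le C\vep_{N_1}$.
By Lemma~\ref{copies}~(i),
\[
\Delta X=\cI(\Delta\beta+\rho_1\Delta\vp),\qquad \Delta x=\cI(\rho_2-K)\Delta\vp,\qquad
\Delta y=\cB(c_g\Delta x_T,\ c_f\Delta x-b\Delta\vp),
\]
so by \eqref{bounds} their $\bS^2$-norms are at most $C\vep_{N_1}$.

This proves (ii) and (iii) averaged over the agents. Permuting the agents of one population, together with
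their factors of $\Omega$, preserves the full system, and hence its unique solution. It also preserves
the families of copies. So the left sides of (ii) and (iii) do not depend on $i,j$, and they equal
their averages.

For (i), write $J(\opb)$ in terms of the $i$th copy. The empirical distribution $\mu^\n_t$ of $X^\n_t$ satisfies
\[
W_2(\mu^\n_t,\mu_t)\le(\m_1|\Delta X_t|^2)^{1/2}+W_2(\mu^{N_1}_t,\mu_t),
\]
and the right side has $\bL^2$-norm at most $C\vep_{N_1}$, uniformly in $t$. Thus all the arguments of $f_1$
in the two costs differ by at most $C\vep_{N_1}$ in $\bL^2(dt\otimes d\mathbb{P})$, and those of $g_1$
by at most $C\vep_{N_1}$ in $\bL^2(\mathbb{P})$. In particular they are bounded in these spaces.
Now (i) follows from \eqref{loclip} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The sequence $\vep_{N_1}$ is bounded, so Theorem~\ref{convergence} contains {\rm\cite[Theorem~5.1]{F}},
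where all three right sides are $C\vep_{N_1}$. If $f_1$ and $g_1$ depend on $\mu$ only through its mean,
then the distance between the means can replace $W_2$ in the proofs of Lemma~\ref{marginal} and of~{\rm(i)}.
In that case the theorem holds with $N_1^{-1/2}$ in place of $\vep_{N_1}$, and the mean-square errors are
at most $C/N_1$.
\end{remark}

\section{Conclusion and discussion}
\label{sec-end}
One bound, on the inverse of the aggregate demand, gives the clearing price, solves the adjoint equations
of the price takers, and controls the effect of sampling errors on both. What remains of Fujii's theorem
is a strongly convex minimization. Under Assumptions~\ref{A2} and~\ref{A1}, no ratio of the population
sizes destroys the equilibrium, although our constants are not claimed to be uniform as $\delta\to\infty$.

The argument relies on two features of the model. The price takers have quadratic costs, which makes the
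price affine in the planner's control. The planner's running cost is jointly convex in the price and
the other variables. We make no claim when either feature is absent, and in such models the price
manipulation discussed in \cite[Section~3.2.3]{F} may still restrict the size of the cooperative population.

\begin{thebibliography}{99}
\small
\bibitem{BGY1} A.~Bensoussan, P.~J.~Graber and S.~C.~P.~Yam, Control on Hilbert spaces and application to
some mean field type control problems, arXiv:2005.10770.
\bibitem{BGY2} A.~Bensoussan, P.~J.~Graber and S.~C.~P.~Yam, Control on Hilbert space and mean field control:
the common noise case, arXiv:2502.07051.
\bibitem{CD0} R.~Carmona and F.~Delarue, Forward-backward stochastic differential equations and controlled
McKean--Vlasov dynamics, \emph{Ann. Probab.} 43 (2015).
\bibitem{CD1} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I},
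Springer, 2018.
\bibitem{CD2} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications II},
Springer, 2018.
\bibitem{CMN} R.~Cont, A.~Micheli and E.~Neuman, Fast and slow optimal trading with exogenous information,
arXiv:2210.01901.
\bibitem{F} M.~Fujii, Equilibrium pricing of securities in the co-presence of cooperative and non-cooperative
populations, \emph{ESAIM Control Optim. Calc. Var.} 29 (2023), article 56. Numbering as in
arXiv:2209.12639, version of 21 June 2023.
\bibitem{FT1} M.~Fujii and A.~Takahashi, A mean field game approach to equilibrium pricing with market
clearing condition, \emph{SIAM J. Control Optim.} 60 (2022); arXiv:2003.03035.
\bibitem{FT2} M.~Fujii and A.~Takahashi, Strong convergence to the mean-field limit of a finite agent
equilibrium, \emph{SIAM J. Financial Math.} 13 (2022); arXiv:2010.09186.
\bibitem{FT3} M.~Fujii and A.~Takahashi, Equilibrium price formation with a major player and its mean field
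limit, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022); arXiv:2102.10756.
\bibitem{GGR} D.~Gomes, J.~Gutierrez and R.~Ribeiro, A random-supply mean field game price model,
arXiv:2109.01478.
\bibitem{GS} D.~Gomes and J.~Sa\'ude, A mean-field game approach to price formation,
\emph{Dyn. Games Appl.} 11 (2021).
\bibitem{JM} J.~Jackson and A.~R.~M\'esz\'aros, Quantitative convergence for displacement monotone mean field
games of control, arXiv:2507.17014.
\bibitem{JT} J.~Jackson and L.~Tangpi, Quantitative convergence for displacement monotone mean field games
with controlled volatility, arXiv:2304.04543.
\bibitem{LS} J.-L.~Lions and G.~Stampacchia, Variational inequalities, \emph{Comm. Pure Appl. Math.} 20 (1967).
\bibitem{M} C.~Meynard, Extragradient methods for mean field games of controls and mean field type FBSDEs,
arXiv:2602.14621.
\bibitem{PW} S.~Peng and Z.~Wu, Fully coupled forward-backward stochastic differential equations and
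applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).
\bibitem{SFJ} A.~Shrivats, D.~Firoozi and S.~Jaimungal, A mean-field game approach to equilibrium pricing in
solar renewable energy certificate markets, \emph{Math. Finance} 32 (2022).
\bibitem{S} A.-S.~Sznitman, Topics in propagation of chaos, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de
Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991.
\bibitem{YZ} J.~Yong and X.~Y.~Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations},
Springer, 1999.
\end{thebibliography}
\end{document}
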